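# A Short Proof of Stochastic Common Learning

Claude

*Autonomous unpublished manuscript*

Finitely many agents share a prior, start with finite private partitions, and then observe a public stochastic process. Monderer and Samet (1995) proved that, for every $p<1$, the terms of a nondecreasing sequence of events whose probabilities tend to one are almost surely common $p$-belief from some date on. We derive their theorem from a minimization over a finite set and a sum over disjoint events. The proof uses no convergence theorem and no analysis of the successive orders of belief. It also bounds the probability that common $p$-belief in a given event ever fails. *Journal of Economic Literature* Classification Numbers: C72, D82, D83.

## 1. INTRODUCTION

Our aim is to give a short and self-contained proof of the Common Learning Theorem of Monderer and Samet (1995). The theorem concerns finitely many agents with a common prior, each of whom starts with one of finitely many possible pieces of private information. All later information is public. It says that if the events $S_t$ are nondecreasing and their probabilities tend to one, then for each $p<1$, almost surely, $S_t$ is common $p$-belief at every sufficiently late date $t$.

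The original proof, the only one we know of, has three parts. The first shows that the hierarchy of beliefs stabilizes after $M$ levels, where $M$ is the total number of elements in the initial partitions. The second, adapted from Kalai and Lehrer (1993), shows that each agent learns individually. The third climbs the hierarchy by induction, applying the second part at each level to a newly constructed sequence of events.

Several results relate high probability to common belief when no information arrives over time. Fudenberg and Tirole (1991) give a limit theorem in which the event is fixed and the prior varies. The critical path theorem of Kajii and Morris (1997) gives a bound that does not depend on the size of the partitions, but it requires $p$ to be less than the reciprocal of the number of agents. Cripps *et al.* (2008) study common learning in a different dynamic model, where the signals are private.

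In this paper we treat all orders of belief at once. For each public history we discard some of the agents' types, choosing the discarded set to minimize a simple expression. Minimality has two consequences. The discarded types are improbable, and every remaining type is confident that the event in question holds and that no discarded type is present. The second consequence gives common belief. The first, summed over public histories, shows that a discarded type is unlikely ever to be realized.

Three ideas are borrowed. That an event which is believed whenever it occurs gives rise to common belief is due to Monderer and Samet (1989). Obtaining self-sustaining behavior from an optimization problem is the potential method of Ui (2001) and Morris and Ui (2005); for its relation to the critical path theorem see Oyama and Takahashi (2020) and Morris and Ui (2026). Summing over the first histories at which an inequality holds is the classical proof of maximal inequalities, and it also underlies the second part of the original proof. What we add is the particular minimization in Section 2. With it, neither the stabilization of the hierarchy nor the induction over its levels is needed, and the summation is done only once.

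Section 2 contains the whole proof for discrete signals, which is the setting of the original proof. Section 3 checks that it works for arbitrary public signals. Section 4 gives a short derivation, for discrete signals, of the application to the merging of forecasts.

## 2. THE COMMON LEARNING THEOREM

Fix a probability space $(\Omega,\Sigma,\mu)$ and a finite set $I$ of agents. The complement of an event $X$ is written $\overline X$. Agent $i$ starts with a finite measurable partition $\Pi_i^0$, and $M=\sum_{i\in I}|\Pi_i^0|$. A *type* is an element of one of these partitions, so there are at most $M$ types.

The public signals $f^1,f^2,\ldots$ are discrete random variables, and $\Pi^t$ is the countable partition generated by the first $t$ of them. A *public cell* is an element of $\Pi^t$ for some $t\ge1$. At date $t$ and state $\omega$, agent $i$ knows the set
$$\Pi_i^t(\omega)=\Pi_i^0(\omega)\cap\Pi^t(\omega),$$
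where $\Pi(\omega)$ denotes the element of a partition $\Pi$ that contains $\omega$. Except in Section 3, these sets are assumed to have positive probability.

The events that everyone $p$-believes $E$ at date $t$, and that $E$ is *common $p$-belief* at date $t$, are
$$B_t^p(E)=\{\omega:\ \mu(E\mid\Pi_i^t(\omega))\ge p\ \text{ for all } i\in I\},\qquad C_t^p(E)=\bigcap_{n\ge1}(B_t^p)^n(E).$$
Both operators are monotone in $E$. Throughout, $0\le p<1$ and $q=1-p$.

**THE COMMON LEARNING THEOREM.** *For every event $S$,*
$$\mu\Big(\bigcap_{t\ge1}C_t^p(S)\Big)\ \ge\ 1-Mq^{-M}\mu(\overline S).\tag{1}$$
*Consequently, if $(S_t)_{t\ge1}$ is a nondecreasing sequence of events with $\mu(S_t)\to1$, then*
$$\mu\Big(\bigcup_{T\ge1}\bigcap_{t\ge T}C_t^p(S_t)\Big)=1.$$

The second assertion is the theorem of Monderer and Samet. The proof rests on one lemma: $S$ is common belief whenever the public history makes its failure much less likely than each of the realized types.

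**LEMMA.** *Let $\omega\in K\in\Pi^t$. If $q^M\mu(P\cap K)>\mu(\overline S\cap K)$ for every type $P$ that contains $\omega$, then $\omega\in C_t^p(S)$.*

*Proof.* Write $\nu(X)=\mu(X\cap K)$. For a set $J$ of types let $Z_J=\overline S\cup\bigcup_{P\in J}P$. Choose $J$ to minimize
$$q^{|J|}\,\nu(Z_J),$$
and put $Z=Z_J$ and $E=K\setminus Z$.

If $P\in J$, comparison of $J$ with the empty set gives
$$q^M\nu(P)\le q^{|J|}\nu(Z)\le\nu(\overline S).\tag{2}$$
If $P\notin J$, comparison of $J$ with $J\cup\{P\}$ gives $\nu(Z)\le q\,\nu(Z\cup P)$, and hence
$$\nu(P\setminus Z)=\nu(Z\cup P)-\nu(Z)\ge p\,\nu(Z\cup P)\ge p\,\nu(P).\tag{3}$$

By (3), everyone $p$-believes $E$ at each state of $K$ that lies in no member of $J$. The states of $E$ are of this kind by definition, and so is $\omega$, by (2) and the hypothesis. Thus $E\subseteq B_t^p(E)$ and $\omega\in B_t^p(E)$. Since $E\subseteq S$, monotonicity gives, for all $n\ge1$,
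$$\omega\in B_t^p(E)\subseteq(B_t^p)^n(E)\subseteq(B_t^p)^n(S).\qquad\blacksquare$$

*Proof of the Common Learning Theorem.* For a type $P$, let $U_P$ be the union of the public cells $K$, of all dates, that satisfy
$$q^M\mu(P\cap K)\le\mu(\overline S\cap K).\tag{4}$$
For each state in $U_P$ take the earliest such cell that contains it. The distinct cells so obtained are disjoint and cover $U_P$. Summing (4) over them yields
$$q^M\mu(P\cap U_P)\le\mu(\overline S).$$
A state that lies in none of the sets $P\cap U_P$ satisfies the hypothesis of the Lemma at every date. There are at most $M$ such sets, which proves (1).

Finally, $C_t^p(S_T)\subseteq C_t^p(S_t)$ for $t\ge T$. By (1), the event $\bigcap_{t\ge T}C_t^p(S_t)$ therefore has probability at least $1-Mq^{-M}\mu(\overline{S_T})$, and this tends to one as $T\to\infty$. ∎

A bound like (1), with the constant $(|I|/q)^M$, can also be extracted from the original proof. For $p>1/2$, exponential growth in $M$ is unavoidable, as a truncated version of the electronic mail game of Rubinstein (1989) shows.

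Let $\Omega=\{0,\ldots,n\}$ with $n\ge1$, and let $\mu(k)$ be proportional to $r^k$, where $1<r<p/q$. The signals are constant. Agent 1 has the partition $\{0,1\},\{2,3\},\ldots$ and agent 2 has the partition $\{0\},\{1,2\},\ldots$, so that $M=n+2$. For $1\le k\le n$, the agent with the type $\{k-1,k\}$ assigns probability $r/(1+r)<p$ to $k$. Hence $B_t^p$ maps subsets of $\{k,\ldots,n\}$ to subsets of $\{k+1,\ldots,n\}$. For $S=\{1,\ldots,n\}$ it follows that $C_t^p(S)$ is empty, although $\mu(\overline S)\le r^{-n}$. Letting $r$ approach $p/q$, we see that for $M\geq 3$ the constant in (1) cannot be replaced by one smaller than $(p/q)^{M-2}$.

## 3. COMMON LEARNING WITH GENERAL SIGNALS

Monderer and Samet note, without giving the details, that discreteness and positivity can be dropped. The proof above covers this case once sums are replaced by integrals.

Let the public information be any increasing sequence $(\mathcal F_t)_{t\ge1}$ of sub-$\sigma$-fields of $\Sigma$. At date $t$, agent $i$ conditions on the $\sigma$-field generated by $\mathcal F_t$ and the finite partition $\Pi_i^0$. All relations in this section hold up to null sets. Write $\nu_t(X)=\mu(X\mid\mathcal F_t)$. On a type $P\in\Pi_i^0$ we have $\nu_t(P)>0$, and agent $i$'s posterior probability of $X$ is $\nu_t(X\cap P)/\nu_t(P)$.

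Fix $t$. Breaking ties in a fixed order, partition $\Omega$ into finitely many events $K_J\in\mathcal F_t$ such that on $K_J$ the set $J$ minimizes $q^{|J|}\nu_t(Z_J)$. On $K_J$, inequalities (2) and (3) hold with $\nu_t$ in place of $\nu$. Put $E=K_J\setminus Z_J$. Since $K_J\in\mathcal F_t$, we have $\nu_t(E\cap P)=\nu_t(P\setminus Z_J)$ on $K_J$. So (3) gives
$$E\ \subseteq\ K_J\setminus\bigcup_{P\in J}P\ \subseteq\ B_t^p(E),$$
and, as in the Lemma, the middle set is contained in $C_t^p(S)$. By (2), the complement of $C_t^p(S)$ is then covered by the sets $P\cap L_{P,t}$, where $P$ ranges over the types and
$$L_{P,t}=\{q^M\nu_t(P)\le\nu_t(\overline S)\}.$$

Let $U_P=\bigcup_tL_{P,t}$. Integrate the inequality defining $L_{P,t}$ over the event $L_{P,t}\setminus\bigcup_{s<t}L_{P,s}$, which belongs to $\mathcal F_t$, and sum over $t$. The result is $q^M\mu(P\cap U_P)\le\mu(\overline S)$. Both assertions of the theorem follow as before.

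## 4. COMMON LEARNING OF THE FUTURE

We return to the model of Section 2. The principal application in Monderer and Samet (1995), their Theorem 2, is that the similarity of the agents' forecasts becomes common belief. We derive it here by the likelihood ratio argument familiar from Blackwell and Dubins (1962) and Kalai and Lehrer (1993).

This section alone uses a convergence theorem, that of Lévy (Williams, 1991, Section 14.2). It states that if $(\mathcal G_t)$ is an increasing sequence of $\sigma$-fields whose union generates $\mathcal G$, then $\mu(X\mid\mathcal G_t)\to\mu(X\mid\mathcal G)$ almost surely for every event $X$.

Let $\mathcal F$ be the $\sigma$-field generated by all the signals, and write $\mu_i^t(\omega)=\mu(\,\cdot\mid\Pi_i^t(\omega))$. Probability measures $\xi_1,\xi_2$ are *$\delta$-close* if there is $D\in\mathcal F$, of probability at least $1-\delta$ under each, such that for almost all $u\in D$ and all $s\ge1$,
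$$e^{-\delta}<\frac{\xi_1(\Pi^s(u))}{\xi_2(\Pi^s(u))}<e^{\delta}.$$
Let $A_T^\delta$ be the event that, at every date $t\ge T$, the posteriors $(\mu_i^t)_{i\in I}$ are pairwise $\delta$-close.

**COROLLARY.** *Let $\delta>0$ and $0\le p<1$. Almost every $\omega$ belongs to $A_t^\delta\cap C_t^p(A_t^\delta)$ for all sufficiently large $t$.*

*Proof.* The events $A_T^\delta$ are nondecreasing. By the Common Learning Theorem it is enough to show that their union has probability one.

For a type $P$ put $x_s^P(u)=\mu(P\mid\Pi^s(u))$. By Lévy's theorem, $x_s^P\to x^P=\mu(P\mid\mathcal F)$ almost surely. The limit is positive almost everywhere on $P$, because $\mu(P\cap\{x^P=0\})=\int_{\{x^P=0\}}x^P\,d\mu=0$. Hence the events
$$G_T^P=\{u:\ x_s^P(u)<e^{\delta/2}x_t^P(u)\ \text{ for all } s,t\ge T\}\in\mathcal F$$
increase with $T$ and cover almost all of $P$.

Fix agents $i,j$ and types $P\in\Pi_i^0$ and $Q\in\Pi_j^0$. Almost every $\omega\in P\cap Q$ lies in $G=G_T^P\cap G_T^Q$ for some $T$. Apply Lévy's theorem to each of these countably many events and to the information of each agent. For almost every such $\omega$, both $\mu_i^t(\omega)(G)$ and $\mu_j^t(\omega)(G)$ then tend to one. So for all large $t\ge T$, both posteriors give probability at least $1-\delta$ to $D=G\cap\Pi^t(\omega)$.

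Let $u\in D$. For $s\le t$, both posteriors give probability one to $\Pi^s(u)$. For $s>t$, Bayes' rule gives
$$\mu_i^t(\omega)(\Pi^s(u))=\mu(\Pi^s(u)\mid\Pi^t(u))\,\frac{x_s^P(u)}{x_t^P(u)},$$
and the same formula holds with $j$ and $Q$ in place of $i$ and $P$. The first factor is common to the two agents, and the second lies strictly between $e^{-\delta/2}$ and $e^{\delta/2}$. Thus $\mu_i^t(\omega)$ and $\mu_j^t(\omega)$ are $\delta$-close for all large $t$. There are finitely many choices of $i,j,P,Q$, so the proof is complete. ∎
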